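\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath, amssymb, mathtools}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\av}{av}

\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{\LARGE\bfseries Transformerless realization of linear time-and-space-invariant systems on lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Passivity and reciprocity characterize the linear systems that can be built from resistors, inductors, capacitors and ideal transformers. For a single port, the Bott--Duffin theorem makes the transformers unnecessary. This paper asks when they are unnecessary for linear time-and-space-invariant (LTSI) systems on a lattice with a common ground, a setting that includes finite multi-terminal networks. We show that such a system is a limit of space-invariant RLC networks if and only if it remains passive under a class of nonlinear monotone multipliers. The linear multipliers in this class express exactly passivity and reciprocity. For stable, proper, rational admittances of finite range, the same condition with a resistive margin is necessary and sufficient for exact realizability that persists under small perturbations. We also prove a Harnack inequality between frequencies, with optimal exponent. For a family of chains, we find the exact exponential rate of the attenuation forced by transmission zeros that approach the positive real axis.
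\end{abstract}

\section{Introduction}

Network synthesis asks which external behaviours can be produced from a given stock of physical components. For linear time-invariant (LTI) systems made of resistors, inductors, capacitors and ideal transformers, the answer is passivity and reciprocity \cite{willems, anderson, hughes}. Shali and Sepulchre \cite{shali} recently carried this circle of ideas over to linear time-and-space-invariant (LTSI) systems on Euclidean space, and proposed extending it to other spatial domains. Under minimality, continuity and boundedness assumptions, they obtain a well-posed port-Hamiltonian realization with two types of energy storage. It is assembled from one LTI realization per spatial frequency, and its interconnection structure is unrestricted. In circuit terms, that structure is an array of ideal transformers. This leaves open when the system is realized by an actual medium, such as a periodic network of two-terminal elements.

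For one port, Bott and Duffin \cite{bott} proved that transformers are never needed. Much less is known for three or more terminals; see \cite{survey} for a survey of transformerless synthesis. At each positive real frequency, the admittance must be that of a resistor network, which imposes sign conditions. Fialkow and Gerst \cite{fialkow} characterized a single voltage transfer function when the remaining parameters are free. The full response matrix has been characterized at one fixed frequency \cite{milton, rote}. To our knowledge, no necessary and sufficient condition was known for the full matrix as a function of frequency, even for three terminals and even up to approximation.

In this paper, we give such a condition, which we call total passivity. We work on discrete spatial domains, namely, lattices, periodic rings and the single point, the last being the classical multi-terminal problem. The results are the following.
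\begin{itemize}
\item An LTSI admittance is a limit of space-invariant RLC networks if and only if it is totally passive (Theorem~\ref{thm:main}).
\item Among stable, proper, rational admittances with a given coupling graph of finite degree, total passivity with a margin describes the interior of the exactly realizable set (Theorem~\ref{thm:exact}). Away from the boundary of that set, realizability is decidable.
\item Total passivity is much stronger than the classical conditions. It implies a Harnack inequality with optimal exponent (Theorem~\ref{thm:harnack}) and, for a family of chains, a sharp attenuation law (Theorem~\ref{thm:law}).
\end{itemize}
We do not treat ports without a common ground or exact realizability on the boundary, and we give no bound on the number of elements.

Several ingredients come from elsewhere. Monotone multipliers originate in stability theory \cite{brockett, zames}, and the necessity of our condition is an instance of the generalized Tellegen theorem \cite{penfield}. The closest precedent for its sufficiency is the theorem of Bouchitt\'e, Mattei, Milton and Seppecher \cite{webs}, which characterizes the loads supported by a cable web by duality with monotone displacements. That problem has one type of element and needs no internal nodes. Ours has several types, and the internal nodes have to be constructed. We also use the Arens--Eells norm \cite{arens}, the logarithmic estimate of Moser \cite{moser}, and test functions of the kind used for elliptic operators with complex coefficients \cite{cialdea, carbonaro}.

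Section~\ref{sec:example} presents a chain that passes the classical tests and yet needs transformers. Section~\ref{sec:prelim} collects the preliminaries, and Section~\ref{sec:total} introduces total passivity. The realization theorems are proved in Section~\ref{sec:real} and the explicit limitations in Section~\ref{sec:limits}. Section~\ref{sec:conclusion} lists some open questions.

\section{Motivating example}\label{sec:example}

Consider a chain with one terminal at each point of $\bbZ$. After the spatial Fourier transform and the temporal Laplace transform, let the injected current be the terminal voltage multiplied by
\begin{equation}\label{eq:chain}
\hat Y_\omega(s) = s + 2 - 2\eps\,\psi_a(s)\cos\omega,
\end{equation}
where $a,\eps>0$ and
\begin{equation}\label{eq:biquad}
\psi_a(s) = 1 + \frac{4}{a^2}\Big(\frac{s-1}{s+1}\Big)^2 .
\end{equation}
With the current as input, this is an LTSI system with strictly proper transfer function $1/\hat Y_\omega(s)$. Neighbouring terminals are coupled through $\eps\psi_a$, whose zeros are close to $e^{\pm ja}$ when $a$ is small.

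Suppose that $\eps\le a^2/(a^2+4)$, so that $|\eps\psi_a|\le1$ in the right half-plane. Then the system is passive and reciprocal. For each fixed $\omega$, the function $\hat Y_\omega$ is positive real, so it is the admittance of an RLC one-port. For each fixed $s>0$, the coupling is positive and the row sums are positive, so the system is a chain of resistors. Neither kind of slice reveals a need for transformers.

Nevertheless, we show that the largest coupling compatible with an RLC realization is
\begin{equation*}
\eps = \exp\big(-(1+o(1))/a^2\big), \qquad a\to0 .
\end{equation*}
Above this threshold, the chain cannot even be approximated by RLC networks, however many internal nodes they have. The obstruction couples different temporal frequencies, and no quadratic inequality of the passivity type detects it (Proposition~\ref{prop:linear}). Our aim is to find the external property that does.

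\section{Notation and preliminaries}\label{sec:prelim}

We write $j$ for the imaginary unit and $\bbC_+$ for the open right half-plane. On $\bbC^N$ we use the real inner product $a\cdot b=\re\sum_r \bar a_r b_r$. For $s\in\bbC_+$, let
\begin{equation*}
\kappa(s)=\min\{\re s,\ \re (1/s)\}\in(0,1].
\end{equation*}

\subsection{LTSI admittances}

The spatial domain is $\Gamma=\bbZ^d\times\Gamma_0$, where $d\ge0$ and $\Gamma_0$ is a finite abelian group. The set of terminals is $T=\Gamma\times\{1,\dots,m\}$. An \emph{LTSI admittance} is a family $Y(s)$, $s\in\bbC_+$, of translation invariant operators on $\ell_2(T)$ whose Fourier symbol $\hat Y_\omega(s)\in\bbC^{m\times m}$ is jointly continuous, and holomorphic in $s$. It maps voltages to currents, and its entries are denoted by $Y_{ik}(s)$, $i,k\in T$. Limits of admittances are taken in operator norm, locally uniformly on $\bbC_+$. If $\Gamma$ is trivial, then $Y$ is a holomorphic matrix function, and we call it \emph{finite}.

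We say that $Y$ is \emph{passive} if $Y(s)+Y(s)^*\ge0$ on $\bbC_+$, and \emph{reciprocal} if $Y(\sigma)$ is real and symmetric for all $\sigma>0$. The latter is the notion of \cite{shali} for real systems. A scalar function with both properties is \emph{positive real}.

\subsection{RLC networks}

An \emph{RLC network} consists of terminals, internal nodes, a ground node and branches. A branch $e$ joins two distinct nodes and has admittance $c_es^{\nu_e}$, where $c_e>0$ and $\nu_e\in\{-1,0,1\}$. Every internal node is joined by a path to a terminal or to the ground. A network with terminal set $T$ is \emph{space-invariant} if the translations extend to an action of $\Gamma$ by automorphisms that fixes the ground, is free on the other nodes, and has finitely many orbits of nodes and branches. For trivial $\Gamma$, this means that the network is finite.

A \emph{potential} is a square summable function on the nodes that vanishes at the ground. Its difference across $e$ is $\nabla_eh$, and its energy is $E(h)=\sum_ec_e|\nabla_eh|^2$. Given $s\in\bbC_+$ and $v\in\ell_2(T)$, the Lax--Milgram lemma provides a unique potential $h$ that equals $v$ on $T$ and obeys Kirchhoff's current law at the internal nodes. The resulting terminal currents $Y(s)v$ define the admittance of the network. For every potential $f$, Tellegen's identity reads
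\begin{equation}\label{eq:tellegen}
\sum_e c_es^{\nu_e}\nabla_eh\,\nabla_ef=\sum_{i\in T}(Y(s)v)_i\,f_i .
\end{equation}
With $\kappa=\kappa(s)$, we have $\kappa\le\re s^{\nu}\le|s^\nu|\le1/\kappa$. Moreover, the least energy of a potential with terminal values $v$ is $v^*Y(1)v$. Taking for $f$ the conjugate of $h$, and then of such a minimizer, we obtain
\begin{equation}\label{eq:bounds}
\begin{gathered}
\re v^*Y(s)v\ge\kappa E(h)\ge\kappa\, v^*Y(1)v,\\
E(h)\le\kappa^{-4}v^*Y(1)v,\qquad \|Y(s)\|\le\kappa^{-3}\|Y(1)\|.
\end{gathered}
\end{equation}

To have a chain rule, we sometimes regard each branch $e$ of a finite network as a unit interval with $c_e$ times the Lebesgue measure, and extend $h$ affinely. The left-hand side of \eqref{eq:tellegen} is then written $\int s^\nu h'f'$. Since $h'$ is constant on each branch, \eqref{eq:tellegen} holds for every Lipschitz function $f$ on this metric graph that vanishes at the ground.

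\subsection{Classical realization results}

The Bott--Duffin theorem \cite{bott} states that every rational positive real function is the admittance of a finite two-terminal RLC network. We may therefore use such functions as branch admittances.

We also use Cauer's representation \cite{cauer}, whose matrix form follows from the scalar one by polarization. It states that a finite, passive and reciprocal $Y$ has the form
\begin{equation}\label{eq:cauer}
Y(s)=\int_{[0,\infty]}\frac{(1+t)s}{s^2+t}\dd M(t),
\end{equation}
where $M$ is a finite measure with real symmetric positive semidefinite values. For each $t$, the integrand is the admittance of an LC one-port. In particular, every positive real function, including a constant, is a limit of LC one-port admittances.

\section{Totally passive LTSI systems}\label{sec:total}

In this section, we introduce the external property that takes the place of passivity and reciprocity when transformers are excluded. The idea is to excite the system at several frequencies at once, and to pass the voltages at each terminal through the same nonlinear map before pairing them with the currents.

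Let $S=\diag(s_1,\dots,s_N)$ with $s_r\in\bbC_+$, where repetitions are allowed. For $v:T\to\bbC^N$ with components $v^r$, let $Y[S]v:T\to\bbC^N$ have components $Y(s_r)v^r$.

\begin{definition}
A \emph{multiplier} for $S$ is a Lipschitz map $\Phi:\bbC^N\to\bbC^N$ such that $\Phi(0)=0$ and
\begin{equation}\label{eq:mult}
(\Phi(a)-\Phi(b))\cdot S^\nu(a-b)\ge0
\end{equation}
for all $a,b\in\bbC^N$ and $\nu\in\{-1,0,1\}$. An LTSI admittance $Y$ is \emph{totally passive} if
\begin{equation}\label{eq:total}
\sum_{i\in T}\Phi(v_i)\cdot(Y[S]v)_i\ge0
\end{equation}
for all $N$ and $S$, all multipliers $\Phi$ for $S$, and all finitely supported $v:T\to\bbC^N$.
\end{definition}

Each inequality \eqref{eq:total} is linear in finitely many values of $Y$. Total passivity is therefore preserved by nonnegative combinations, limits and integrals. Since $\Phi(0)=0$, it also passes to finite principal submatrices.

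\begin{proposition}\label{prop:nec}
The admittance of a space-invariant RLC network is totally passive.
\end{proposition}
\proof
Let $h^r$ be the potential produced by $v^r$ at frequency $s_r$, and let $h=(h^1,\dots,h^N)$. Apply \eqref{eq:tellegen} to $h^r$ with $f=\overline{\Phi^r(h)}$, take real parts and sum over $r$. The left-hand side of \eqref{eq:total} becomes $\sum_ec_e\nabla_e\Phi(h)\cdot S^{\nu_e}\nabla_eh$, and each term is nonnegative by \eqref{eq:mult}.
\endproof

The two properties studied in \cite{shali} are precisely the linear part of total passivity.

\begin{proposition}\label{prop:linear}
An LTSI admittance satisfies \eqref{eq:total} for all real-linear multipliers if and only if it is passive and reciprocal.
\end{proposition}
\proof
The multiplier $\Phi(a)=a$ gives passivity. For $S=\sigma>0$, the multipliers $\Phi(a)=\pm ja$ show that $Y(\sigma)$ is self-adjoint. For $S=\sigma I_2$, the multipliers $\Phi(a)=\lambda(\bar a_2,-\bar a_1)$, $\lambda\in\bbC$, show that it is symmetric. Hence it is also real.

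For the converse, we may assume that $Y$ is finite. By \eqref{eq:cauer}, it suffices to treat $Y=f\,bb^\top$, where $b$ is a real vector and $f$ is the admittance of an LC one-port. By linearity of $\Phi$, the sum in \eqref{eq:total} equals $\Phi(w)\cdot f(S)w$ with $w=\sum_ib_iv_i$. This is nonnegative by Proposition~\ref{prop:nec}.
\endproof

The next example uses the classical constant-resistance ladder \cite{zobel}. It will supply the extremal systems in Section~\ref{sec:limits}.

\begin{example}\label{ex:ladder}
For every positive real $f$, the admittance
\begin{equation}\label{eq:line}
\begin{bmatrix}1&-e^{-f}\\-e^{-f}&1\end{bmatrix}
\end{equation}
is totally passive. Indeed, by \eqref{eq:cauer} we may take $f$ rational and nonzero. Put $z=f/n$ and take nodes $x_0,\dots,x_n$, where $x_0$ is the first terminal. For $l<n$, join $x_l$ to $x_{l+1}$ by the admittance $1/z$ and to the ground by $z/(1+z)$. Join $x_n$ to the second terminal by a unit resistor. With terminal voltages $(1,0)$, the potential of $x_l$ is $(1+z)^{-l}$, so $Y_{11}=1$ and $Y_{21}=-(1+z)^{-n}$. Because of the series resistor, $|Y_{22}|\le1$. We can thus join the second terminal to the ground by the positive real admittance $1-Y_{22}$. Letting $n\to\infty$ gives \eqref{eq:line}.
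\end{example}

\section{Transformerless LTSI systems}\label{sec:real}

In this section, we prove the converse of Proposition~\ref{prop:nec}, first up to approximation and then exactly. We begin with finitely many terminals. The graph of the network is unknown, so we name each node by the list of voltages that it should carry in a fixed set of experiments. Kirchhoff's current law then becomes linear in the element values.

\begin{lemma}\label{lem:finite}
Every finite totally passive admittance is a limit of admittances of finite RLC networks.
\end{lemma}
\proof
Fix $q\ge1$ and $\delta>0$, and let $\sigma_r=2-1/r$. Index the coordinates of $\bbC^N$, $N=q|T|$, by the pairs $(r,k)$ with $r\le q$ and $k\in T$. Let $S$ multiply the coordinate $(r,k)$ by $\sigma_r$, so that $\frac12I\le S^\nu\le2I$. Let the coordinate $(r,k)$ of $v_i\in\bbC^N$ be $1$ if $k=i$ and $0$ otherwise. The points $v_i$ are distinct and nonzero, and $u_i=(Y[S]v)_i$ has coordinates $Y_{ik}(\sigma_r)$.

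Let $\mathcal M$ be the real vector space of finitely supported maps $\mu:\bbC^N\setminus\{0\}\to\bbC^N$. For $a\ne b$, let $[a,b;w]\in\mathcal M$ take the value $w$ at $a$ and $-w$ at $b$, with any value at the origin omitted. Equip $\mathcal M$ with the seminorm
\begin{equation*}
\|\mu\|=\inf\Big\{\sum_l|w_l||a_l-b_l| \ :\ \mu=\sum_l[a_l,b_l;w_l]\Big\}.
\end{equation*}
Every bounded linear functional on $\mathcal M$ has the form $\mu\mapsto\sum_a\Phi(a)\cdot\mu(a)$, where $\Phi$ is Lipschitz and $\Phi(0)=0$. It is nonnegative on the convex cone generated by the elements $[a,b;S^\nu(a-b)]$ exactly when $\Phi$ is a multiplier. By \eqref{eq:total} and the Hahn--Banach theorem, $\sum_i[v_i,0;u_i]$ lies in the closure of that cone. Hence, there are finite sums with
\begin{multline}\label{eq:dipoles}
\sum_i[v_i,0;u_i]=\sum_ec_e[a_e,b_e;S^{\nu_e}(a_e-b_e)]\\+\sum_l[a_l,b_l;w_l],
\end{multline}
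where $c_e>0$, $w_l\neq0$ and $\sum_l|w_l||a_l-b_l|\le\delta$.

Build a network whose nodes are the points occurring in \eqref{eq:dipoles}, with $0$ as the ground and $v_i$ as terminal $i$. Join $a_e$ to $b_e$ by the admittance $c_es^{\nu_e}$. Join $a_l$ to $b_l$ by a resistor of conductance $g_l=|w_l|/|a_l-b_l|$. Components containing neither a terminal nor the ground contribute zero to \eqref{eq:dipoles}, and we discard them.

Let $h$ be the $\bbC^N$-valued potential $h(a)=a$. Pairing \eqref{eq:dipoles} with $h$, and adding the energy of the resistors $l$, gives
\begin{equation}\label{eq:Eh}
E(h)\le2\sum_iu_i\cdot v_i+3\delta .
\end{equation}
Let $h+D$ and $\tilde u$ be the true potentials and currents of the network for the voltages $v$, each coordinate at its own frequency. Then $D$ vanishes on $T$. Put $\tilde w_l=w_l-g_l\nabla_lh$, so that $\sum_l|\tilde w_l|^2/g_l\le4\delta$. Pair \eqref{eq:dipoles} with a $\bbC^N$-valued potential $f$ and subtract the result from \eqref{eq:tellegen}. This yields
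\begin{equation*}
\sum_i(\tilde u_i-u_i)\cdot f_i=\sum_ec_eS^{\nu_e}\nabla_eD\cdot\nabla_ef-\sum_l\tilde w_l\cdot\nabla_lf,
\end{equation*}
where $e$ now runs over all branches. The choice $f=D$ gives $E(D)\le16\delta$. Hence, the right-hand side is at most $10\sqrt{\delta E(f)}$ for every $f$. The choice $f=\sum_kh^{(1,k)}(\tilde u_k-u_k)$ has $f_i=\tilde u_i-u_i$ and $E(f)\le E(h)\|\tilde u-u\|^2$. Therefore,
\begin{equation*}
\|\tilde u-u\|^2\le100\,\delta E(h).
\end{equation*}

In view of \eqref{eq:Eh}, network admittances approximate $Y$ arbitrarily well at $\sigma_1,\dots,\sigma_q$. A diagonal sequence converges to $Y$ at every $\sigma_r$. It is locally bounded by \eqref{eq:bounds}, since $\sigma_1=1$, and the $\sigma_r$ accumulate in $\bbC_+$. Vitali's theorem completes the proof.
\endproof

These networks may weakly couple terminals that $Y$ does not couple, and adding further elements in parallel cannot cancel such a coupling. The next lemma avoids this. We call $K\subset T$ a \emph{clique} of $Y$ if $Y_{ik}\not\equiv0$ for all distinct $i,k\in K$.

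\begin{lemma}\label{lem:clique}
Every finite totally passive admittance $Y$ is a finite sum of totally passive admittances, each supported on $K\times K$ for some clique $K$ of $Y$.
\end{lemma}
\proof
Take networks with admittances $Y^n\to Y$ and regard them as metric graphs. Choose $\eps=\eps_n\downarrow0$ so slowly that $|Y^n_{ik}(1)|\le\eps^3$ whenever $Y_{ik}\equiv0$, and consider $n$ so large that $\eps<1$. Let $h_i(s)$ be the potential for a unit voltage at terminal $i$ and zero voltage at the others. By the maximum principle, $\eta_i=h_i(1)$ takes values in $[0,1]$.

Let $\chi_i$ equal $0$ where $\eta_i\le\eps^2$, equal $1$ where $\eta_i\ge\eps$, and be affine in $\log\eta_i$ in between. For $A\subset T$, put $\chi_A=\prod_{i\in A}\chi_i\prod_{i\notin A}(1-\chi_i)$ and
\begin{equation*}
Y^{n,A}_{ik}(s)=\int\chi_A\,s^\nu h_i(s)'h_k(s)' .
\end{equation*}
These holomorphic matrices sum to $Y^n$, and they are locally bounded uniformly in $n$ by \eqref{eq:bounds}. Along a subsequence, $Y^{n,A}\to Y^A$ for all $A$, and $\sum_AY^A=Y$.

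We first show that $Y^A$ is totally passive. Let $D$ be Lipschitz and vanish at the terminals and the ground. Apply \eqref{eq:tellegen} to $\eta_i$ with $f=|D|^2/(\eta_i+t)$, use the Cauchy--Schwarz inequality, and let $t\downarrow0$. This gives $\int_{\eta_i>0}|D|^2(\eta_i'/\eta_i)^2\le4\int|D'|^2$, and consequently
\begin{equation}\label{eq:hardy}
\int|D|^2(\chi_A')^2\le\frac{4|T|^2}{(\log\eps)^2}\int|D'|^2 .
\end{equation}
Given $S$, $\Phi$ and $v$, define $H$ and $\tilde H$ by
\begin{equation*}
H^r=\sum_iv_i^r\,h_i(s_r),\qquad \tilde H^r=\sum_i\Phi^r(v_i)\,\overline{h_i(s_r)} .
\end{equation*}
Then $D=\Phi(H)-\tilde H$ vanishes at the terminals and the ground, so $\int(\chi_AD)'\cdot S^\nu H'=0$ by \eqref{eq:tellegen}. The sum in \eqref{eq:total} for $Y^{n,A}$ therefore equals
\begin{multline*}
\int\chi_A\tilde H'\cdot S^\nu H'=\int\chi_A\Phi(H)'\cdot S^\nu H'\\+\int\chi_A'\,D\cdot S^\nu H'.
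\end{multline*}
The first term on the right is nonnegative by \eqref{eq:mult}. The second tends to zero by \eqref{eq:hardy}, because $\int|H'|^2$ and $\int|D'|^2$ are bounded in $n$ by \eqref{eq:bounds}. Thus, $Y^A$ is totally passive.

Next, suppose that $i\ne k$ and $Y_{ik}\equiv0$. If $i\notin A$, then
\begin{equation*}
Y^{n,A}_{ii}(1)\le\int\eta_i'\,\min(\eta_i,\eps)'=\eps Y^n_{ii}(1)\to0 .
\end{equation*}
If $i\in A$, then $Y^{n,A}_{kk}(1)\le\eps^{-2}\int\eta_i(\eta_k')^2\le\eps/2$, since
\begin{equation*}
\int\eta_i(\eta_k')^2=\int\eta_k'(\eta_i\eta_k)'-\tfrac12\int\eta_i'(\eta_k^2)'=-\tfrac12Y^n_{ik}(1).
\end{equation*}
Hence, $Y^A_{ii}(1)=0$ or $Y^A_{kk}(1)=0$. By Proposition~\ref{prop:linear}, $Y^A$ is passive and reciprocal. A positive real function that vanishes at $1$ vanishes identically, and a zero diagonal entry of $Y^A(\sigma)\ge0$ forces a zero row and column. The indices of the nonzero rows of $Y^A$ therefore form a clique of $Y$.
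\endproof

We can now state the main result.

\begin{theorem}\label{thm:main}
An LTSI admittance $Y$ is a limit of admittances of space-invariant RLC networks if and only if it is totally passive. In that case, each approximating network can be taken to consist of the translates of one finite network, and to have a zero $(i,k)$ entry whenever $i\neq k$ and $Y_{ik}\equiv0$.
\end{theorem}
\proof
Necessity follows from Proposition~\ref{prop:nec}. For sufficiency, let $\Lambda=\{-R,\dots,R\}^d\times\Gamma_0$, and let $Y^\Lambda$ be the principal submatrix of $Y$ on the terminals over $\Lambda$. Decompose it by Lemma~\ref{lem:clique}, apply Lemma~\ref{lem:finite} on each clique, and connect the networks in parallel. This approximates $Y^\Lambda$ by admittances of finite networks with the required zero entries.

For a matrix $X$ supported on these terminals, let $\av X$ be $|\Lambda|^{-1}$ times the sum of all its translates. Then $\|\av X\|\le\|X\|$. If $X$ is the admittance of a finite network, then $\av X$ is the admittance of the scaled translates of that network, taken with disjoint internal nodes. The zero entries are preserved because the zero pattern of $Y$ is translation invariant. Finally, the symbol of $\av Y^\Lambda$ is a Fej\'er mean of $\hat Y$, so $\av Y^\Lambda\to Y$ as $R\to\infty$.
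\endproof

We turn to exact realization. Fix a translation invariant graph on $T$ of finite degree. Let $\mathcal R$ be the space of reciprocal LTSI admittances whose entries are proper rational functions without poles in $\re s\ge0$, and whose off-diagonal entries vanish outside the edges of the graph. We give $\mathcal R$ the norm $\|Y\|_\infty=\sup_{s\in\bbC_+}\max_{i,k}|Y_{ik}(s)|$. Let $\Delta\in\mathcal R$ be the admittance formed by a unit resistor along each edge and a unit resistor from each terminal to the ground. We call $Y$ \emph{realizable} if it is the admittance of a space-invariant RLC network.

\begin{theorem}\label{thm:exact}
For $Y\in\mathcal R$, the following are equivalent.
\begin{enumerate}
\item[(a)] $Y-\delta\Delta$ is totally passive for some $\delta>0$.
\item[(b)] $Y$ and all admittances in a neighbourhood of $Y$ in $\mathcal R$ are realizable.
\end{enumerate}
\end{theorem}
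\proof
Proposition~\ref{prop:nec} shows that (b) implies (a). Assume (a), and let $\delta'=\delta/(1+k_0)$, where $k_0$ is the maximal degree of the graph. If $X\in\mathcal R$ and $\|X\|_\infty\le\delta'$, then $\delta\Delta+X$ is realizable. Indeed, place the admittance $(\delta-X_{ik})/2$ on each oriented edge $(i,k)$, and $\delta+\sum_kX_{ik}$ between $i$ and the ground. All of these are rational and positive real.

Let $Y_0=Y-\delta\Delta$. For $0<\varrho<1$, define the positive real function $f_\varrho$ by
\begin{equation}\label{eq:mobius}
\frac{f_\varrho(s)-1}{f_\varrho(s)+1}=\varrho\,\frac{s-1}{s+1}.
\end{equation}
It maps the closed right half-plane, including infinity, onto a compact disc in $\bbC_+$. By uniform continuity, we can choose $\varrho$ with $\|Y_0\circ f_\varrho-Y_0\|_\infty\le\delta'/4$. Theorem~\ref{thm:main} provides a network admittance $W$ within $\delta'/4$ of $Y_0$ on that disc. Its entries are rational, and its off-diagonal entries vanish outside the graph.

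Replacing each branch admittance $cs^\nu$ by $cf_\varrho^\nu$ shows that $W\circ f_\varrho\in\mathcal R$ is realizable. Every element of $\mathcal R$ within $\delta'/2$ of $Y$ has the form $W\circ f_\varrho+(\delta\Delta+X)$ with $\|X\|_\infty\le\delta'$, and is therefore realizable.
\endproof

For trivial $\Gamma$ and the complete graph, Theorem~\ref{thm:exact} is a Bott--Duffin theorem for finite networks with $m+1$ terminals. Although its criterion involves infinitely many inequalities, it is effective.

\begin{corollary}
There is an algorithm that, given $Y\in\mathcal R$ with rational coefficients, decides whether $Y$ is realizable. It terminates whenever $Y$ is not on the boundary of the realizable set in $\mathcal R$.
\end{corollary}
\proof
We run two searches in parallel, each using the decidability of the first-order theory of the reals \cite{bcr}. The first enumerates space-invariant graphs with element types, and tests whether some element values realize $Y$. The second enumerates bounds on $N$, on the support of $v$ and on the number of pieces of a piecewise affine multiplier, and tests whether \eqref{eq:total} can fail.

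The second search succeeds whenever $Y$ is not totally passive. To see this, mollify a violating multiplier and subtract its value at $0$ to obtain a smooth one, $\Phi$. Consider $\chi\Phi+\eps\,\mathrm{id}$, where $\chi\ge0$ is smooth, compactly supported, and equal to $1$ on a ball containing all $v_i$. For small $\eps$, it still violates \eqref{eq:total}. A logarithmic cutoff makes $\sup_a|a||\nabla\chi(a)|$ so small that \eqref{eq:mult} holds with a margin proportional to $|a-b|^2$. A sufficiently fine piecewise affine interpolant of $\chi\Phi$ preserves both properties.

If neither search succeeds, then $Y$ is totally passive but not realizable. By Theorem~\ref{thm:exact}, $Y+\delta\Delta$ is realizable for all $\delta>0$, so $Y$ is on the boundary.
\endproof

\section{Limitations of transformerless LTSI systems}\label{sec:limits}

In this section, we measure the gap between total passivity and the classical conditions. By Lemma~\ref{lem:finite}, an inequality for totally passive systems can be proved on finite networks, using nonlinear test functions in \eqref{eq:tellegen}. The first result says that weak transmission at one real frequency forces weak transmission throughout $\bbC_+$.

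\begin{theorem}\label{thm:harnack}
Let $Y$ be a totally passive LTSI admittance with $Y(1)\ge cI$ for some $c>0$. Then $G(s)=Y(s)^{-1}$ exists on $\bbC_+$. For $s\in\bbC_+$, $\sigma>0$, $\kappa=\kappa(s/\sigma)$ and $i,k\in T$, we have $G_{ki}(\sigma)\geq0$ and
\begin{equation}\label{eq:harnack}
|G_{ki}(s)|\le\kappa^{-\frac{1+\kappa}2}\big(|G_{ii}(s)|\,G_{kk}(\sigma)\big)^{\frac{1-\kappa}2}\,G_{ki}(\sigma)^{\kappa}.
\end{equation}
For each $s$ and $\sigma$, the exponent of $G_{ki}(\sigma)$ cannot be increased, even at the cost of a larger constant.
\end{theorem}
\proof
By Lemma~\ref{lem:finite} and \eqref{eq:bounds}, $\re v^*Y(s)v\ge\kappa(s)c\|v\|^2$. Hence, $G(s)$ exists and is the entrywise limit of the Galerkin approximations $Y^\Lambda(s)^{-1}$. It thus suffices to treat a finite network with $Y(1)>0$. After rescaling the frequency, we may take $\sigma=1$. We assume that $\kappa<1$, since otherwise $s=1$.

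Let $h$ be the potential due to a unit current into $i$ at frequency $s$, and $\eta$ the potential due to a unit current into $k$ at frequency $1$. In the network with the ground removed, $\eta$ is positive on the component of $k$ and zero elsewhere. If $i$ is not in that component, then $G_{ki}\equiv0$. Otherwise, we keep only that component and its branches to the ground. Put $\alpha=(1-\kappa)/(1+\kappa)$ and
\begin{equation*}
f=\eta^{1-\alpha}|h|^{\alpha-1}\bar h,\qquad g=\kappa\,\eta^{-\alpha}|h|^{1+\alpha},
\end{equation*}
both taken to be zero where $h=0$. We claim that, on each branch, with $b=s^{\nu_e}=b_1+jb_2$,
\begin{equation}\label{eq:branch}
\re(b\,\nabla_eh\,\nabla_ef)\ge\nabla_e\eta\,\nabla_eg .
\end{equation}
Summing with weights $c_e$ and using \eqref{eq:tellegen} then gives $\re f_i\ge g_k$. This implies \eqref{eq:harnack}, because $h_i=G_{ii}(s)$, $h_k=G_{ki}(s)$, $\eta_k=G_{kk}(1)$ and, by reciprocity, $\eta_i=G_{ki}(1)$.

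On a branch to the ground, \eqref{eq:branch} follows from $b_1\ge\kappa$. On any other branch, we may assume by continuity that the affine function $h$ does not vanish. Write $h'/h=x+j\theta$ and $\eta'/\eta=z$. After division by $\eta^{1-\alpha}|h|^{1+\alpha}$, the quantity $\re(bh'f')-\eta'g'$ becomes
\begin{multline*}
b_1\big(\alpha x^2+(1-\alpha)xz+\theta^2\big)+b_2(1-\alpha)\theta(x-z)\\
+\kappa\big(\alpha z^2-(1+\alpha)xz\big).
\end{multline*}
Since $\re(1/b)\ge\kappa$, we have $b_2^2/b_1\le1/\kappa-b_1$. The terms containing $\theta$ therefore sum to at least
\begin{equation*}
-\tfrac14(1/\kappa-b_1)(1-\alpha)^2(x-z)^2 .
\end{equation*}
The resulting lower bound is affine in $b_1\in[\kappa,1/\kappa]$. It equals $0$ at $b_1=\kappa$ and $(\alpha/\kappa)(x+\kappa z)^2$ at $b_1=1/\kappa$. Integration along the branch proves \eqref{eq:branch}.

For optimality, take \eqref{eq:line} with $f=Ls/\sigma$ or $f=L\sigma/s$. As $L\to\infty$, we have $G_{11},G_{22}\to1$ and $G_{21}\sim e^{-f}$.
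\endproof

In particular, exponential decay of the kernel of $G$ in space at one real frequency implies exponential decay at every $s\in\bbC_+$. No assumption on the range of the branches is needed.

\begin{example}
Take $\eps=a^2/8$ in \eqref{eq:chain}--\eqref{eq:biquad} and let $a\to0$. Then $\hat Y_\omega(1)\to3$ and $\hat Y_\omega(2)\to4-\frac19\cos\omega$. For neighbouring terminals, $G_{ki}(1)$ tends to zero while $G_{ki}(2)$ has a positive limit. This violates \eqref{eq:harnack}, so the chain is not a limit of RLC networks when $a$ is small.
\end{example}

The exact threshold requires an inequality between many frequencies. Let $J=\diag(j,2j,\dots,Nj)$ and $\one=(1,\dots,1)\in\bbC^N$.

\begin{lemma}\label{lem:max}
Let $\lambda>1$. Let $\Psi:\bbC^N\to\bbR$ be a $C^2$ function that is invariant under $e^{\theta J}$, $\theta\in\bbR$, and whose real Hessian lies between two positive multiples of the identity. Then there is $\beta_0>0$ with the following property. Let $0<\beta<\beta_0$ and $s_r=\exp(j\arctan r\beta)$. Let $Y$ be a totally passive $2\times2$ admittance with $Y(1)>0$ and $G_{21}(1)>0$, where $G=Y^{-1}$. Put
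\begin{gather*}
L=\log\frac{\sqrt{G_{11}(1)G_{22}(1)}}{G_{21}(1)},\\
Q_r=e^{-\lambda Lr^2\beta^2/2}\,(\re s_r)\,\frac{G_{21}(s_r)}{G_{21}(1)} .
\end{gather*}
Then $\Psi(Q)\le\Psi(\one)$.
\end{lemma}
\proof
By Lemma~\ref{lem:finite} and \eqref{eq:cauer}, it suffices to treat a finite network without resistors. As before, we keep only the component containing the terminals. Let $W=\beta J$, and note that $s_r^\nu=(\re s_r)(1+\nu jr\beta)$ for $\nu=\pm1$. Let $h^r$ be $\re s_r$ times the potential due to a unit current into terminal $1$ at frequency $s_r$. By \eqref{eq:tellegen},
\begin{equation*}
\int(I+\nu W)h'\cdot f'=\one\cdot f_1
\end{equation*}
for $\bbC^N$-valued test functions $f$. Let $\xi$ and $\eta$ be the positive potentials due to unit currents into terminals $1$ and $2$ at frequency $1$. On the metric graph, define
\begin{equation*}
t=\frac\lambda2\log\frac{\eta\,\xi_1}{\xi\,\eta_1},\quad P=e^{tW^2/2}\frac h\xi,\quad R=\nabla\Psi(P).
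\end{equation*}
These functions are constant on each branch to the ground. At the terminals, $t_1=0$, $t_2=\lambda L$ and $P_2=Q$. Consider
\begin{multline*}
\mathcal I=(I+\nu W)h'\cdot\big(\eta\, e^{tW^2/2}R\big)'\\-\xi'\big(\eta\,(P\cdot R-\Psi(P))\big)'-\eta'\big(\xi\,\Psi(P)\big)' .
\end{multline*}
By \eqref{eq:tellegen}, reciprocity in the form $\eta_1=\xi_2=G_{21}(1)$, and convexity,
\begin{align*}
\int\mathcal I&=\eta_1\big(\Psi(P_1)+R_1\cdot(\one-P_1)\big)-\xi_2\Psi(Q)\\
&\le G_{21}(1)\big(\Psi(\one)-\Psi(Q)\big).
\end{align*}
It remains to show that $\mathcal I\ge0$ pointwise.

Put $x=\xi'/\xi$, $z=\eta'/\eta$, $\gamma=(x-z)/2$ and $B=\frac12\lambda\gamma W^2$. Since $t'=-\lambda\gamma$ and $W^2$ is real and diagonal,
\begin{multline}\label{eq:I}
\frac{\mathcal I}{\xi\eta}=(I+\nu W)(P'+xP+BP)\cdot(R'+zR-BR)\\-xz\,P\cdot R-x\,P\cdot R'-z\,P'\cdot R .
\end{multline}
Let $H$ be the Hessian of $\Psi$ at $P$, so that $R'=HP'$. Invariance gives $WP\cdot R=0$. Differentiating this identity in the directions $P'$ and $WP$ gives
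\begin{equation*}
WP'\cdot R=-WP\cdot R',\qquad W^2P\cdot R=-WP\cdot HWP .
\end{equation*}
With $X=P'$ and $Z=\gamma WP$, the right-hand side of \eqref{eq:I} therefore equals
\begin{equation}\label{eq:square}
(X+\nu Z)\cdot H(X+\nu Z)+(\lambda-1)\,Z\cdot HZ+\mathcal E,
\end{equation}
where, with $A=I+\nu W$,
\begin{multline*}
\mathcal E=\nu WX\cdot HX-2\nu\gamma\,WBP\cdot R+ABP\cdot HX\\-ABX\cdot R-AB^2P\cdot R .
\end{multline*}
Invariance also gives $\nabla\Psi(0)=0$, so $|R|\le C|P|$. Moreover, $\beta|\gamma||P|\le|Z|$. It follows that $|\mathcal E|\le C\beta(|X|^2+|Z|^2)$ for $\beta\le1$. The other two terms of \eqref{eq:square} sum to at least $c(|X|^2+|Z|^2)$. The constants $C,c>0$ depend only on $N$, $\Psi$ and $\lambda$, so $\mathcal I\ge0$ for all sufficiently small $\beta$.
\endproof

We apply the lemma to any fixed pattern of transmission zeros that shrinks towards $s=1$. Let $p$ be a real polynomial of degree $2n\ge2$ that is positive on $\bbR$, and let
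\begin{equation}\label{eq:psi}
\psi_a(s)=p\Big(\frac2a\,\frac{s-1}{s+1}\Big).
\end{equation}
Let $p_\tau=\exp(-\frac\tau2\partial^2)p$ be the backward heat flow of $p$, and put
\begin{equation*}
\tau_p=\sup\{\tau\ge0:\ p_\tau\ge0\text{ on }\bbR\}.
\end{equation*}
This number is positive. It is finite because, after rescaling, $p_\tau$ tends to a Hermite polynomial as $\tau\to\infty$. For $\tau<\tau_p$, the polynomial $p_\tau$ is a Gaussian average of a nonnegative one, so it has a positive minimum.

\begin{theorem}\label{thm:law}
With $\psi_a$ as in \eqref{eq:psi}, consider the chain \eqref{eq:chain} and the three-terminal admittance
\begin{equation}\label{eq:two}
\begin{bmatrix}1&-\eps\psi_a\\-\eps\psi_a&1\end{bmatrix}.
\end{equation}
For each $\tau>0$, the following hold for all sufficiently small $a>0$.
\begin{enumerate}
\item[(a)] If $\tau<\tau_p$ and $0<\eps\le e^{-1/(\tau a^2)}$, then both are realizable.
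\item[(b)] If $\tau>\tau_p$ and $\eps\ge e^{-1/(\tau a^2)}$, then neither is a limit of realizable admittances.
\end{enumerate}
\end{theorem}
\proof
(a) Choose $\tau'\in(\tau,\tau_p)$ and $\varrho\in(0,1)$ with $\varrho^2\tau'>\tau$, and choose $0<c<\min p_{\tau'}$. Put $b=\varrho a$, $L=1/(\tau'b^2)$ and $w=\log f_\varrho(s)$, with $f_\varrho$ as in \eqref{eq:mobius}. Then $\psi_a(s)=p(\frac2b\tanh\frac w2)$, and $w$ stays in a fixed compact subset of the strip $|\operatorname{Im}w|<\pi/2$.

For a polynomial $q$ of degree at most $2n$, put
\begin{equation*}
\tilde q(w)=\cosh^{2n}(w/2)\;q\big(\tfrac2b\tanh\tfrac w2\big).
\end{equation*}
These functions form the span of $e^{kw}$, $|k|\le n$. Hence, convolution with the probability density $e^{-L\cosh x}/Z$ induces a linear map $K_a$ on these polynomials.

As $a\to0$, we have $\tilde q(b\zeta)\to q(\zeta)$, with the bound $|\tilde q(b\zeta)|\le C(1+|\zeta|)^{2n}e^{n|\zeta|}$ for real $\zeta$. Also, $e^{-L(\cosh b\zeta-1)}$ converges to $e^{-\zeta^2/(2\tau')}$ and is bounded by it. Dominated convergence, together with interpolation at $2n+1$ points, gives
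\begin{equation*}
Z\sim\sqrt{2\pi\tau'}\,b\,e^{-L},\qquad K_a\to\exp(\tfrac{\tau'}2\partial^2).
\end{equation*}
Thus, $q=K_a^{-1}(p-c)$ converges to $p_{\tau'}-c$, which is positive and has degree $2n$. For small $a$, therefore, $q\ge0$ on $\bbR$. By analytic continuation from real $w$,
\begin{equation}\label{eq:mixture}
\psi_a(s)-c=\int_\bbR\frac{e^{-L\cosh(w-x)}}{\cosh^{2n}(w/2)}\,\frac{\tilde q(x)}Z\dd x .
\end{equation}

There is $c_1>0$, depending only on $\varrho$, such that $\re\cosh(w-x)\ge c_1e^{|x|}$. The first fraction in \eqref{eq:mixture} equals $4^n\exp(-c_1Le^{|x|})\,e^{-F_x(s)}$, where
\begin{multline*}
F_x=L\big(\cosh(w-x)-c_1e^{|x|}\big)\\+n\log(1+f_\varrho)+n\log(1+1/f_\varrho)
\end{multline*}
is positive real. So \eqref{eq:mixture} writes $\psi_a-c$ as a positive mixture of the functions $e^{-F_x}$. Since $\tilde q(x)\le Ca^{-2n}e^{n|x|}$, the total mass is $M\le Ca^{-2n-1}e^{L}$. By Example~\ref{ex:ladder}, the $2\times2$ admittance with diagonal entries $\eps M$ and off-diagonal entries $-\eps(\psi_a-c)$ is totally passive.

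As $\varrho^2\tau'>\tau$, we have $\eps M+2\eps c\le1$ for small $a$. Hence, \eqref{eq:two} minus $\eps c\Delta$ is totally passive, and \eqref{eq:two} is realizable by Theorem~\ref{thm:exact}. The translates of this network, with a unit capacitor from each terminal to the ground, realize the chain.

(b) Suppose that one of the two admittances is totally passive along a sequence $a\to0$. Then so is the $2\times2$ admittance $Y$ with off-diagonal entries $-\eps\psi_a$ and diagonal entries $y(s)$, where $y(s)=1$ or $y(s)=s+2$. Averaging with $yI$, we may assume that $\eps=e^{-1/(\tau a^2)}$.

Choose $\lambda>1$ with $\tau'=\tau/\lambda>\tau_p$. Since $p$ is the Gaussian average of $p_{\tau'}$, the function $\varphi(x)=e^{-x^2/(2\tau')}p(jx)$ satisfies
\begin{equation*}
\varphi(x)=\frac1{\sqrt{2\pi\tau'}}\int_\bbR e^{jx\zeta/\tau'}e^{-\zeta^2/(2\tau')}p_{\tau'}(\zeta)\dd\zeta .
\end{equation*}
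The polynomial $p_{\tau'}$ takes negative values. By Fourier inversion, $\int\varphi(x)e^{j\zeta_0x}\dd x<0$ for some real $\zeta_0$. Put
\begin{equation*}
F_\theta(P)=1+2\re\sum_{r=1}^N\Big(1-\frac r{N+1}\Big)P_r\,e^{jr\theta}.
\end{equation*}
Approximate the negative integral by a Riemann sum of small step $b$, and then take $N$ large. The vector $Q^\circ$ with $Q^\circ_r=\varphi(rb)/\varphi(0)$ then satisfies $F_{\zeta_0b}(Q^\circ)<0$. On the other hand, $F_\theta(\one)\ge0$ for all $\theta$, as it is the Fej\'er kernel.

Let $\phi$ be a convex $C^2$ function with bounded second derivative that vanishes on $[0,\infty)$ and is positive elsewhere. For small $\delta>0$, the function
\begin{equation*}
\Psi(P)=\int_0^{2\pi}\phi(F_\theta(P))\dd\theta+\delta|P|^2
\end{equation*}
meets the assumptions of Lemma~\ref{lem:max} and has $\Psi(Q^\circ)>\Psi(\one)$.

Apply the lemma to $Y$ with $\beta=ab$. Here $G_{21}=\eps\psi_a/(y^2-\eps^2\psi_a^2)$ and $L=\log\big(y(1)/(\eps p(0))\big)$. As $a\to0$, we have $\psi_a(s_r)\to p(jrb)$ and $a^2L\to1/\tau$. Hence $Q\to Q^\circ$, which contradicts $\Psi(Q)\le\Psi(\one)$.
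\endproof

For $p(\zeta)=1+\zeta^2$, we have $p_\tau=\zeta^2+1-\tau$ and $\tau_p=1$. This is the threshold announced in Section~\ref{sec:example}. It also shows that total passivity cannot be replaced by a test of the classical algebraic kind.

\begin{corollary}
Let $\psi_a$ be the biquadratic function \eqref{eq:biquad}. The set of pairs $(a,\eps)$ for which \eqref{eq:two} is realizable is not semialgebraic. The same holds for the chain \eqref{eq:chain}, and for approximate realizability.
\end{corollary}
\proof
Otherwise, the supremum of the admissible $\eps$ would be a positive semialgebraic function of small $a>0$. Such a function is bounded below by a power of $a$ \cite{bcr}, which contradicts Theorem~\ref{thm:law}.
\endproof

\section{Conclusion}\label{sec:conclusion}

Passivity and reciprocity are the linear instances of one family of inequalities. For LTSI systems on a lattice with a common ground, the whole family characterizes the limits of transformerless networks. For stable, proper, rational admittances of finite range, it also characterizes, with a margin, exact realizability that persists under perturbation. The nonlinear instances impose strong restrictions. For the chains studied here, they reduce the admissible coupling from a power of $a$ to $\exp(-(1+o(1))/(\tau_pa^2))$.

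Several questions remain. One is to extend Theorem~\ref{thm:exact} to admittances with poles on the imaginary axis or at infinity, or with infinite range. Another is to treat continuous space, where networks would give way to composite materials. Finally, the extremal systems in Theorems~\ref{thm:harnack} and~\ref{thm:law} are mixtures of the ladders \eqref{eq:line}. We do not know whether every transfer admittance of a three-terminal RLC network with bounded driving-point admittances is such a mixture.

\end{document}
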